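# The Price of Gaussian Dominance in Ordinal Optimisation: A Phase Transition in the Selection Fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Chin, Rowe, Shames, Manzie and Nešić bound the success probability of ordinal optimisation by replacing the first $m$ order statistics of $n$ standard Gaussians with a stochastically dominating Gaussian vector. They construct one for $m=1$, and ask whether the asymptotic normal approximation dominates in general. We show that it does not once $m$ exceeds an absolute constant, for any $n>m$. We then study the least shift of the means at which some Gaussian vector, of any covariance, dominates. Measured in spacings between order statistics, this shift has order $\log m$ when $m$ is large and $m/n$ is bounded below and away from a critical fraction $p_c\in[1/3,3/8)$. It has order $n$ when $n$ is large, $m/n$ is above and bounded away from $p_c$, and $m\le(n+1)/2$. For larger $m$, no Gaussian vector dominates. Lastly, we quantify the resulting loss in certified success probability in the limit of weak correlation.

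## 1 Introduction

Ordinal optimisation (OO) [1] samples $n$ candidate solutions, ranks them by noisy evaluations and keeps the best $m$. It succeeds if one of those kept lies in the best fraction $\alpha$ of the population. Chin et al. [2] studied OO when the noisy and true values have a Gaussian copula. They showed that any Gaussian vector which stochastically dominates the first $m$ Gaussian order statistics turns the success probability into a Gaussian orthant probability, with the error on the safe side. They found such a vector for $m=1$, and the resulting bound is also the one used in the later work [3, 4]. Two questions were left open in [2]: whether the asymptotic normal approximation is dominating, and how to extend the construction to $m>1$.

There are two closely related lines of work. For a single beta, gamma or binomial variable, the signed root of the relative entropy satisfies exact Gaussian inequalities, due to Alfers and Dinges [5], Zubkov and Serov [6] and Harremoës [7]. These do not address joint laws. For whole paths, Komlós, Major and Tusnády [8] and Csörgő and Révész [9] couple partial sums and quantile processes to Gaussian processes with logarithmic error. Their bounds fail on an exceptional event, so they do not give a stochastic order. The classical argument that a logarithmic error is necessary [10] uses rare stretches of unusual increments. It determines neither the sign of the error nor its size at a typical index.

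Our contributions answer both questions of [2] and show how far the dominance method can be taken. Section 2 states the problem. Section 3 treats a single order statistic and identifies the critical fraction $p_c$. In Section 4, we prove that for large $m$, every dominating Gaussian vector is displaced by order $\log m$ spacings at almost every rank in $[m/2,m)$. Below $p_c$, we attain this order with no exceptional event. Section 5 gives the consequences for success probabilities under weak correlation.

## 2 Preliminaries

### 2.1 Notation

The standard Gaussian density and distribution function are $\phi$ and $\Phi$. We put $Q=1-\Phi$, $r=\Phi/\phi$ and $z_p=\Phi^{-1}(p)$. Inequalities between vectors are element-wise. We write $\mathbf V\preceq\mathbf V'$ if $\mathbb Ef(\mathbf V)\le\mathbb Ef(\mathbf V')$ for all bounded non-decreasing $f$. It suffices to test indicators of upper sets, or smooth $f$ with bounded derivatives. This order is preserved by non-decreasing maps, mixtures and independent sums.

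The letters $c,C$ denote positive constants which may change between occurrences. They are absolute unless a dependence is indicated. The symbol $\asymp$ means equality up to such constants. Gaussian vectors may be degenerate.

### 2.2 Success Probability Bounds from Dominance

Let $1\le m<n$, and let $\mathbf Z=(Z_{1:n},\dots,Z_{m:n})$ be the first $m$ order statistics of $n$ i.i.d. standard Gaussians. For $\alpha,\rho\in(0,1)$, define
$$\Pi_\rho(\mathbf V)=1-\mathbb E\prod_{k=1}^mQ\left(\frac{z_\alpha-\rho V_k}{\sqrt{1-\rho^2}}\right).$$
Under a Gaussian copula with correlation $\rho$, the success probability is $\Pi_\rho(\mathbf Z)$. Call a Gaussian vector $\widehat{\mathbf Z}$ *dominating* if $\mathbf Z\preceq\widehat{\mathbf Z}$. In that case $\Pi_\rho(\widehat{\mathbf Z})\le\Pi_\rho(\mathbf Z)$ [2, Lemma 4.1].

Put $\mu_k=z_{k/n}$ and $a_k=r(\mu_k)$. Written for the lower order statistics, the approximation proposed in [2] is the Gaussian vector $\mathbf Z^\circ$ with
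$$\mathbb EZ_k^\circ=\mu_k,\qquad \operatorname{Cov}(Z_k^\circ,Z_l^\circ)=a_ka_l\left(\frac1l-\frac1n\right),\quad k\le l. \tag{2.1}$$

We will use Rényi's representation [11]: for i.i.d. standard exponentials $E_j$,
$$\log\Phi(Z_{k:n})=-\sum_{j=k}^n\frac{E_j}{j},\qquad 1\le k\le n. \tag{2.2}$$

### 2.3 Problem Statement

Near rank $k$, consecutive order statistics are about $1/(n\phi(\mu_k))=a_k/k$ apart. We measure displacement in this unit.

**Definition 2.1 (Offset).** The offset of $\widehat{\mathbf Z}$ at rank $k$ is
$$D_k=n\phi(\mu_k)\,(\mathbb E\widehat Z_k-\mu_k).$$
We denote by $D^*(n,m)$ the infimum of $\max_kD_k$ over all dominating Gaussian vectors, with $\inf\emptyset=\infty$.

**Problem 2.1 (Gaussian dominance).** We wish to:

(a) decide whether $\mathbf Z^\circ$, whose offsets are zero, is dominating;

(b) find the order of $D^*(n,m)$.

## 3 Dominance of a Single Order Statistic

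### 3.1 Existence

**Proposition 3.1 (Existence of a dominating vector).** *A dominating Gaussian vector exists if and only if $m\le(n+1)/2$, and then $D^*(n,m)\le n$. Every dominating Gaussian vector has $\operatorname{Var}(\widehat Z_k)\le1/k$.*

*Proof.* See Appendix A.1. ∎

### 3.2 The Critical Fraction

For $p\in(0,1)$, let
$$K_p(z)=p\log\frac p{\Phi(z)}+(1-p)\log\frac{1-p}{Q(z)},\qquad s_p(z)=\operatorname{sgn}(z-z_p)\sqrt{2K_p(z)}.$$
The function $s_p$ is an increasing bijection of $\mathbb R$. In terms of order statistics, the binomial inequalities of [6] read
$$\Phi\big(\sqrt n\,s_{k/n}(z)\big)\le\Pr(Z_{k:n}\le z)\le\Phi\big(\sqrt n\,s_{(k-1)/n}(z)\big), \tag{3.1}$$
for $1\le k<n$ on the left and $2\le k\le n$ on the right. Also put
$$b_p=\sqrt{\frac{1-p}p},\qquad w_p(z)=\frac{z-z_p}{r(z_p)}.$$
Then $w_p$ is the tangent line to $b_ps_p$ at $z_p$.

**Definition 3.1 (Critical fraction).** The number $p_c$ is the supremum of those $p\in(0,1/2]$ for which
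$$w_p(z)\le b_ps_p(z)\quad\text{for all }z\in\mathbb R. \tag{3.2}$$

**Proposition 3.2 (Marginal dominance).**

(a) *For $p\in(0,1/2]$, condition (3.2) holds if and only if $p\le p_c$. Moreover, $1/3\le p_c<3/8$.*

(b) *If $k\le p_cn$, then $Z_{k:n}\preceq Z_k^\circ$.*

(c) *For each $p>p_c$ there are $c_p>0$ and $n_p$ with the following property. If $n\ge n_p$ and $pn\le k\le(n+1)/2$, then every Gaussian variable dominating $Z_{k:n}$ has mean at least $\mu_k+c_p$.*

*Proof.* See Appendix A.2. ∎

**Remark 3.1.** A rough evaluation suggests $p_c\approx0.374$. We do not use this value.

## 4 Dominance of Joint Order Statistics

### 4.1 Offset Lower Bound

Below $p_c$, each coordinate can be dominated with zero offset. The next result shows that the coordinates cannot be dominated jointly at that price, whatever covariance is used.

**Theorem 4.1 (Logarithmic offset at almost every rank).** *There are absolute constants $c>0$ and $m_0$ such that, if $m_0\le m<n$, every dominating Gaussian vector satisfies*
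$$D_k>c\log m$$
*for all but at most $m^{3/4}$ of the ranks $k\in[m/2,m)$.*

*Proof.* See Appendix B.1. ∎

The proof builds a monotone test function which is odd, and so has mean zero under every centred Gaussian law. Under the order statistics, the skewness of the spacings adds a fixed amount to its mean at each of order $\log m$ scales. Collecting a gain from every scale is an idea familiar from lower bounds for optimal matching [12].

**Corollary 4.1 (Answer to Problem 2.1(a)).** *The vector $\mathbf Z^\circ$ is dominating when $m=1$ and $n\ge3$. It is not dominating when $m_0\le m<n$.*

*Proof.* Apply Proposition 3.2(a), (b) and Theorem 4.1. ∎

### 4.2 A Matching Construction

**Theorem 4.2 (Dominance with logarithmic offset).** *For each $p\in(0,p_c)$ there are constants $C_p$ and $k_p$ such that, whenever $pn\ge k_p$,*
$$\big(Z_{k:n}\big)_{k_p\le k\le pn}\preceq\left(Z_k^\circ+\frac{C_p\log k}{n\phi(\mu_k)}\right)_{k_p\le k\le pn}. \tag{4.1}$$
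*Consequently, for every $m\le pn$ there is a dominating Gaussian vector with $D_k\le C_p'\log(k+1)$ for all $k\le m$.*

*Proof.* See Appendix B.2. ∎

We couple block sums of the exponentials in (2.2) through their signed roots, which leaves a margin that grows with the deviation. Within blocks we use the coupling of [8]. Two Gaussian comparison lemmas then let the margin absorb the coupling error, including its unbounded tail.

### 4.3 The Three Regimes

**Theorem 4.3 (Answer to Problem 2.1(b) away from $p_c$).**

(a) *If $p<p_c$ and $m\le pn$, then $c\log m-C\le D^*(n,m)\le C_p\log(m+1)$.*

(b) *If $p>p_c$, $n\ge n_p$ and $pn\le m\le(n+1)/2$, then $c_pn\le D^*(n,m)\le n$.*

(c) *If $m>(n+1)/2$, then $D^*(n,m)=\infty$.*

*Proof.* By (2.2) and symmetry,
$$\mathbb E\log\Phi(Z_{k:n})\ge\log\frac kn-\frac1k,\qquad \mathbb E\log Q(Z_{k:n})\ge\log\Big(1-\frac kn\Big). \tag{4.2}$$
The concave functions $\log\Phi$ and $\log Q$ lie below their tangents at $\mu_k$. Hence
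$$\mu_k-a_k/k\le\mathbb EZ_{k:n}\le\mu_k. \tag{4.3}$$
Dominance therefore forces $D_k\ge-1$, which gives the lower bound in (a) for $m<m_0$. The rest follows from Theorems 4.1 and 4.2 and Propositions 3.1 and 3.2(c). ∎

## 5 Limits on Guarantees of Success

Let $\widehat\Pi_\rho$ be the supremum of $\Pi_\rho(\widehat{\mathbf Z})$ over all dominating Gaussian vectors. This is the best guarantee which [2, Lemma 4.1] can give. Blind selection succeeds with probability $\Pi_0=1-(1-\alpha)^m$. Under weak correlation, the share of the advantage of OO which the method cannot certify is
$$\mathcal L(n,m)=\lim_{\rho\downarrow0}\frac{\Pi_\rho(\mathbf Z)-\widehat\Pi_\rho}{\Pi_\rho(\mathbf Z)-\Pi_0}.$$

**Corollary 5.1 (Uncertified share of the advantage).** *For $m\le(n+1)/2$, the limit exists and does not depend on $\alpha$. If $p<p_c$ and $m_0\le m\le pn$, then*
$$\mathcal L(n,m)\asymp\frac{(\log m)^2}{m\sqrt{\log n\,\log(n/m)}},$$
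*with constants depending on $p$. If $p>p_c$ and $pn\le m\le(n+1)/2$, then $\mathcal L(n,m)\ge c_p>0$ for all sufficiently large $n$.*

*Proof.* Fix $n$, $m$ and $\alpha$. Uniformly over vectors with bounded second moments,
$$\Pi_\rho(\mathbf V)=\Pi_0-\rho(1-\alpha)^{m-1}\phi(z_\alpha)\sum_k\mathbb EV_k+O(\rho^2).$$
Dominating vectors have variances at most one and means bounded below. Truncating their means at a sufficiently large constant can only increase $\Pi_\rho$, and does not take the sum of the means below its infimum. We may therefore optimise the linear term, which gives
$$\mathcal L(n,m)=\frac{\inf_{\widehat{\mathbf Z}}\sum_k\mathbb E(\widehat Z_k-Z_{k:n})}{-\sum_k\mathbb EZ_{k:n}}.$$

In the stated ranges, $a_k\asymp(\log(n/k))^{-1/2}$, and by (4.3) the denominator has order $m\sqrt{\log(n/m)}$. The $k$th term of the numerator is non-negative and lies between $a_kD_k/k$ and $a_k(D_k+1)/k$.

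Theorem 4.1, applied on dyadic ranges of ranks, bounds the numerator below by $c(\log m)^2/\sqrt{\log n}$. For $p<p_c$, Theorem 4.2 bounds it above by
$$C_p\log m\sum_{k\le m}\frac1{k\sqrt{\log(n/k)}}\le C_p\frac{(\log m)^2}{\sqrt{\log n}}.$$
For $p>p_c$, apply Proposition 3.2(c) to the ranks between $(p+p_c)n/2$ and $pn$. The numerator is then at least $c_pn$. ∎

## 6 Conclusion

The dominance method extends to multiple selections at a logarithmic cost below a critical selection fraction. Above that fraction the cost is linear, and past the median the method is unavailable. The lower bounds hold for every choice of covariance.

Several questions remain. Our constants, including $m_0$, are too large for numerical use, and we have not decided in general whether $\mathbf Z^\circ$ dominates for small $m\ge2$. We have not determined the order of $D^*$ as $m/n\to p_c$. Finally, dominance is only a sufficient condition, so the inequality $\Pi_\rho(\mathbf Z^\circ)\le\Pi_\rho(\mathbf Z)$ observed numerically in [2] may still hold. By Corollary 4.1, a general proof would need more than the monotonicity of the integrand.

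## Appendix A: Proofs of Section 3 Results

Define
$$H(x)=\sqrt{1+x^2}-1,\qquad \psi(u)=\operatorname{sgn}(1-u)\sqrt{2(u-1-\log u)}\quad(u>0).$$
The function $H$ is even and convex, with $|H'|\le1$ and $H(x)\asymp\min\{x^2,|x|\}$. It also satisfies
$$H(Lx)\le L^2H(x)\quad(L\ge1),\qquad bx\le\eta H(x)+b^2/\eta\quad(|b|\le\eta). \tag{A.1}$$
We will use $r(z)=\int_0^\infty e^{zx-x^2/2}dx$, together with $r'=1+zr$ and $r''=r+zr'$.

**Lemma A.1 (Path inequality).** *There is an absolute $\eta_0\in(0,1/2]$ with the following property. Let $q\le1/2$ and $q_t=qe^{-t}$. Suppose $\frac d{dt}\log\Phi(z(t))=-u(t)$, where $u$ is positive and piecewise continuous. Then*
$$w_{q_T}(z(T))\le w_q(z(0))+\int_0^T\big[\psi(u(t))-\eta_0H(\psi(u(t)))\big]\,dt.$$

*Proof.* With $\mu=z_{q_t}\le0$, differentiation gives
$$\frac d{dt}w_{q_t}(z(t))=1+v-u\,\frac{r(z)}{r(\mu)},\qquad v=\frac{r'(\mu)}{r(\mu)}(z-\mu).$$
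Here $r(z)/r(\mu)=\mathbb Ee^{vV_\mu}$, where $V_\mu$ is obtained by rescaling the density proportional to $e^{\mu x-x^2/2}$ on $(0,\infty)$ to have mean one.

For $\mu<0$, the log-ratio of the densities of $V_\mu$ and $V_0$ is a quadratic with negative linear coefficient. It changes sign twice on $(0,\infty)$, because the masses and means agree. Its sign pattern is therefore $+,-,+$, and convexity gives $\mathbb Ee^{vV_\mu}\ge\mathbb Ee^{vV_0}$. Hence the derivative is at most
$$\chi(u)=\sup_z\{1+\kappa z-\kappa u\,r(z)\},\qquad\kappa=1/r(0)=\sqrt{2/\pi}.$$

The supremum is attained where $r'(z)=1/u$. Thus $\chi'(u)=-\kappa r(z)<0$, $\chi(1)=0$ and $\chi'(1)=-1$. With $g=r/r'$, we obtain
$$\frac d{du}\frac{\psi^2-\chi^2}2=-\kappa^2r(z)\big[g(z)-g(0)-g'(0)z\big]. \tag{A.2}$$

We claim that $g''>0$. Since $g=(\log r')'-z$, the number $g''(z)$ is the third central moment $m_3$ of a variable $X$ with density proportional to $xe^{zx-x^2/2}$ on $(0,\infty)$. Let $P$ be the monic quadratic orthogonal to all affine functions under this law. Integration by parts gives
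$$\mathbb E[P(X)(X-z-1/X)]=\mathbb EP'(X)=-m_3/\operatorname{Var}(X).$$
The function $x-z-1/x$ is strictly concave. Subtracting its secant through the two roots of $P$ shows that the left side is negative. This proves the claim.

Both $\psi$ and $\chi$ have the sign of $1-u$. So (A.2) shows that $\psi-\chi>0$ for $u\ne1$, and that $\psi-\chi\asymp(1-u)^2$ near $1$. The asymptotics of $r$ give $\chi/\psi\to\sqrt{2/\pi}<1$ as $u\to0$, and $\chi/\psi\to2/\sqrt\pi>1$ as $u\to\infty$, where $\psi<0$. Therefore $(\psi-\chi)/H(\psi)$ is bounded away from zero. ∎

**Lemma A.2 (Margin below the critical fraction).** *Suppose (3.2) holds at $q\le1/2$, and let $p=qe^{-T}$ with $T>0$. Then for every $z$, writing $s=s_p(z)$,*
$$w_p(z)\le b_ps-\eta_0T\,H\big(s/(4b_p)\big).$$

*Proof.* The case $s=0$ is trivial. Put $\lambda=s/b_p$, and note that $b_q^2+\int_0^Tdt/q_t=b_p^2$. Along a path as in Lemma A.1, let
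$$u^*=\frac{q_t\,Q(z(t))}{(1-q_t)\Phi(z(t))}.$$
Then
$$\frac d{dt}K_{q_t}(z(t))=q_t\Big(u-\frac u{u^*}-\log u^*\Big)\le\frac{q_t\psi(u)^2}2, \tag{A.3}$$
with equality when $u=u^*$.

If $s<0$, choose the path with $s_q(z(0))=\lambda b_q$ and $\psi(u(t))=\lambda/q_t$. By (A.3), $s_p(z(T))^2\le s^2$, so $z\le z(T)$. Lemma A.1 and (3.2) now give $w_p(z)\le\lambda b_p^2-\eta_0TH(\lambda)$.

If $s>0$, choose the path $Q(z(t))=Q(z)(1-q_t)/(1-p)$. It ends at $z$ and has $u=u^*$. Hence $s^2=s_0^2+\int_0^Tq_t\psi(u)^2dt$, where $s_0=s_q(z(0))$. We have
$$w_q(z(0))\le\frac{\lambda b_q^2}2+\frac{s_0^2}{2\lambda},\qquad \psi-\eta_0H(\psi)\le\frac\lambda{2q_t}+\frac{q_t\psi^2}{2\lambda}-\eta_0H(\lambda/4).$$
The second inequality is immediate if $\psi\ge\lambda/4$. Otherwise it follows from $q_t(\psi-\lambda/q_t)^2/(2\lambda)\ge\lambda/4$. Substituting both inequalities into Lemma A.1 completes the proof. ∎

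### A.1 Proof of Proposition 3.1

The lower and upper tails of $Z_{k:n}$ have logarithms asymptotic to $-kz^2/2$ and $-(n-k+1)z^2/2$. Dominance thus requires
$$\frac1{n-k+1}\le\operatorname{Var}(\widehat Z_k)\le\frac1k,$$
which forces $m\le(n+1)/2$.

Conversely, let $m\le(n+1)/2$. We show that $Z_{m:n}\preceq2+G/\sqrt m$ for a standard Gaussian $G$.

- For $z\le0$, we have $\Pr(Z_{m:n}\le z)\ge\Phi(z)^m\ge\phi(z-1)^m\ge e^{-m(z-2)^2/2}\ge\Phi(\sqrt m(z-2))$.
- For $0\le z\le2$, we have $\Pr(Z_{m:n}\le z)\ge1/2$.
- For $z\ge2$, log-concavity gives $4Q(z)\le Q(z-2)$. Hence $\Pr(Z_{m:n}>z)\le2^nQ(z)^{n-m+1}\le Q(z-2)^m\le Q(\sqrt m(z-2))$. The last step holds because the average of $m$ Gaussians exceeds any level which they all exceed.

So $(2+G/\sqrt m)\mathbf 1$ is dominating. Its offsets are $n\phi(\mu_k)(2-\mu_k)\le n$. ∎

### A.2 Proof of Proposition 3.2

**(a)** Condition (3.2) is closed in $p$, and by Lemma A.2 it passes to smaller $p$. It remains to locate $p_c$. At $p=3/8$ and $z=11$,
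$$K_p(z)<39.24<39.29<\tfrac12\big(w_p(z)/b_p\big)^2.$$
Thus $p_c<3/8$.

For $p=1/3$, it suffices to show that $K_p''(z)-K_p''(z_p)$ has the sign of $z-z_p$. Here $z_p=-0.4307\ldots$ and $K_p''(z_p)=0.5949\ldots$. Let $\lambda=\phi/Q$ and $h=\lambda'=\lambda(\lambda-z)$. By [13], $0<h<1$ and $h'>0$. Also
$$K_p''(z)=\tfrac23h(z)+\tfrac13h(-z).$$
To four decimal places, $h$ takes the following values.

| $z$ | 0 | 0.5 | 0.6 | 1 | 1.5 | 2 | 2.5 |
|---|---|---|---|---|---|---|---|
| $h(z)$ | .6366 | .7315 | .7473 | .8009 | .8505 | .8857 | .9110 |
| $h(-z)$ | .6366 | .5138 | .4863 | .3703 | .2274 | .1135 | .0444 |

Bound each of the two terms of $K_p''$ by monotonicity between consecutive grid points. The grid $-\infty,-1,-0.6,-0.5$ gives $K_p''<0.592$ on $(-\infty,-1/2]$. The grid $0,0.5,1,\dots,2.5,\infty$ gives $K_p''>0.5955$ on $[0,\infty)$.

For the remaining interval, differentiation gives
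$$h'''=(2\lambda-z)h''+3h'(2h-1).$$
The last term is positive for $z\ge-1/2$. If $h''\ge0$ at such a point, then $h''\ge0$ from there on, contradicting $h'>0$ and $h<1$. So $h'$ decreases on $[-1/2,\infty)$. It follows that $K_p'''(z)=\frac23h'(z)-\frac13h'(-z)>0$ on $[-1/2,0]$, as required.

**(b)** Put $p=k/n$. By (3.2) and (3.1),
$$w_p(Z_{k:n})\le b_ps_p(Z_{k:n})\preceq\mathcal N(0,\,1/k-1/n).$$

**(c)** Suppose the claim fails. Then there is a sequence with $n\to\infty$ and $k/n\to q\in[p,1/2]$, along which some dominating Gaussian has mean at most $z_q+o(1)$. Write its standard deviation as $\sigma_n/\sqrt n$.

By (3.1), the quantile of $Z_{k:n}$ at level $\Phi(\sqrt n\,s)$ tends to $s_q^{-1}(s)$. Hence, for each real $s$,
$$s_q^{-1}(s)\le z_q+\sigma_ns+o(1).$$
Taking $s=-1$ shows that $\sigma_n$ is bounded. Any limit point $\sigma$ satisfies $s_q^{-1}(s)\le z_q+\sigma s$ for all $s$. Equality at $s=0$ forces $\sigma=(s_q^{-1})'(0)=b_qr(z_q)$. Thus (3.2) holds at $q>p_c$, a contradiction. ∎

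## Appendix B: Proofs of Section 4 Results

### B.1 Proof of Theorem 4.1

Call $F$ a *test function* if it is non-decreasing, odd, and satisfies $F(\mathbf s+t\mathbf 1)=F(\mathbf s)+t$. Such a function is 1-Lipschitz in the maximum norm. Let $S_k=\sum_{j\le k}c_j(1-E_j)$, with deterministic $c_j\in[1,2]$ and i.i.d. standard exponentials $E_j$.

We measure asymmetry by a Zolotarev-type distance. For $L\ge1$, let $\mathcal G_L$ be the class of $C^3$ functions with
$$\|\nabla^jg(x)\|\le L^{(1-j)/2}\big(1+|x|/\sqrt L\big),\qquad j=1,2,3.$$
For a random vector $V$ of dimension at most two, write $\bar V=V-\mathbb EV$ and
$$\mathcal A_L(V)=\sup_{g\in\mathcal G_L}|\mathbb Eg(\bar V)-\mathbb Eg(-\bar V)|.$$

**Lemma B.1 (Asymmetry bounds).**

(a) *If $1\le\beta\le L$, then $\mathcal A_L(V)\le3\beta^{-1/2}\mathcal A_{L/\beta}(V)$.*

(b) *If $V$ is a sum of at most $L$ distinct steps of $S$, then $\mathcal A_L(V)\le C$.*

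(c) *Let $V_1,\dots,V_q$, $q\le5$, be independent with $\mathbb E|\bar V_i|\le C\sqrt L$. Let $\Psi$ be odd, with $\|\nabla^j\Psi\|\le CL^{(1-j)/2}$ for $j=1,2,3$. Suppose $V$ differs by at most $1$ from a constant plus $\Psi(\bar V_1,\dots,\bar V_q)$. Then $\mathcal A_L(V)\le C'(1+\sum_i\mathcal A_L(V_i))$.*

*Proof.* (a) Subtracting $\nabla g(0)\cdot x$ from $g$ changes neither expectation. The new gradient is at most $3|x|/\sqrt L$, so the new function lies in $3\beta^{-1/2}\mathcal G_{L/\beta}$.

(b) Following Lindeberg, change the signs of the steps one at a time. The first two moments are unchanged, so each change costs at most $C/L$.

(c) For $g\in\mathcal G_L$ we have $g\circ\Psi\in C\mathcal G_L$. Write $\Psi$ for $\Psi(\bar V_1,\dots,\bar V_q)$. Change the signs of the $\bar V_i$ one at a time, conditionally on the others. The moment assumption gives
$$|\mathbb Eg(\Psi)-\mathbb Eg(-\Psi)|\le C\sum_i\mathcal A_L(V_i).$$
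Linear $g$ show that $|\mathbb E\Psi|$ obeys the same bound, and also $\mathbb E|\Psi|\le C\sqrt L$. Since $|\bar V-\Psi|\le2+|\mathbb E\Psi|$, the bound on $\nabla g$ completes the proof. ∎

**Lemma B.2 (A test function with large mean).** *If $A\subset\{1,\dots,M\}$ and $|A|\ge M^{3/4}$, there is a test function $F$ of the coordinates in $A$ with $\mathbb EF(S)\ge c\log M-C$.*

*Proof.* Fix a large integer $\beta$. A *cell* is a set $\{o+1,\dots,o+L\}$, where $L$ is a power of $\beta$ and divides $o$. For $L>1$, it has $\beta$ children of length $L/\beta$. A test function is *admissible* for the cell if it uses only coordinates of $A$ in that cell, and the vector
$$V=\big(F(S)-S_o,\ S_{o+L}-S_o\big)$$
has $\mathcal A_L(V)\le C_*$. The vector $V$ depends only on the steps in the cell. By the Efron–Stein inequality, its entries have variance at most $4L$.

Each vector $V$ below will be built, as in Lemma B.1(c), from at most two vectors belonging to admissible functions of children and at most three sums of steps. The former have $\mathcal A_L\le3C_*\beta^{-1/2}$. We can therefore fix an absolute $C_*$, and then take $\beta\ge9C_*^2$, so that every such $V$ has $\mathcal A_L(V)\le C_*$. In particular, a coordinate in $A$ is admissible for its singleton, and a function admissible for a child is admissible for the parent.

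Call two children *separated* if at least $L\beta^{-1/3}$ steps lie between them. Let $F_1,F_2$ be admissible for separated children, taken from left to right. We claim that the parent has an admissible $F$ with
$$\mathbb EF(S)\ge\min_i\mathbb EF_i(S)+c. \tag{B.1}$$

Write $W=F_2(S)-F_1(S)=W_1+W_0+W_2$. Here $W_0$ is the sum of the steps between the children, and $W_1,W_2$ are linear functions of the children's vectors. The three terms are independent. Put $\lambda=L^{-1/2}$. For $i=1,2$,
$$|\mathbb E\sin\lambda\bar W_i|\le CC_*\lambda\beta^{-1/2},\qquad\mathbb E\cos\lambda\bar W_i\ge1-C/\beta.$$
Also
$$\mathbb Ee^{\mathrm i\lambda W_0}=\prod_j\frac{e^{\mathrm i\lambda c_j}}{1+\mathrm i\lambda c_j}$$
has modulus at least $e^{-2}$, and its argument $\sum_j(\lambda c_j-\arctan\lambda c_j)$ lies in $[\lambda\beta^{-1/3}/4,\,3\lambda]$. Let $\delta=\beta^{-1/3}/10$. For $\beta$ large, $\mathbb Ee^{\mathrm i\lambda\bar W}$ thus has modulus at least $e^{-2}/4$ and argument in $[2\delta\lambda,4\lambda]$.

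If $|\mathbb EW|\ge\delta$, then the $F_i$ with larger mean satisfies (B.1). Otherwise take
$$F=\frac{F_1+F_2}2+\frac{\sin\lambda(F_2-F_1)}{2\lambda}.$$
This is a test function, since its derivatives in $F_1$ and $F_2$ are non-negative. The argument of $\mathbb Ee^{\mathrm i\lambda W}$ lies in $[\delta\lambda,5\lambda]$, so the last term has mean at least $c\delta$. Replacing $W$ by $\bar W$ inside the sine changes $F(S)$ by at most $\delta$. So Lemma B.1(c) applies, and $F$ is admissible. This proves (B.1).

Assign a *depth* to each cell which meets $A$. Singletons have depth $0$. A parent has the largest depth among its children, increased by one if two separated children attain it. By (B.1), a cell of depth $t$ has an admissible function with mean at least $ct$.

A cell of length $\beta^j$ and depth at most $t$ contains at most $(2\beta^{2/3})^j\beta^t$ points of $A$. This follows by induction on $j$: at most $\beta^{2/3}+2$ children have depth $t$, and the others have smaller depth or miss $A$. Take $\beta$ so large that $2\beta^{2/3}\le\beta^{0.7}$. For the smallest cell containing $\{1,\dots,M\}$, we get $M^{3/4}\le(\beta M)^{0.7}\beta^t$. Hence $t\ge0.05\log_\beta M-1$. ∎

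We now prove the theorem. For $m/2\le k<m$, put
$$S_{m-k}=\sum_{j=k}^{m-1}\frac mj(1-E_j).$$
This is a walk of the above form with $M=\lfloor m/2\rfloor$ steps, which we may extend by independent steps. Concavity of $\log\Phi$, together with (2.2) and (4.2), gives
$$\frac{m(Z_{k:n}-\mu_k)}{a_k}\ge m\Big(\log\Phi(Z_{k:n})-\log\frac kn\Big)\ge\zeta+S_{m-k}-2,$$
where $\zeta$ is centred and does not depend on $k$.

Suppose that $D_k\le t$, with $t\ge0$, for more than $m^{3/4}$ of these ranks. Apply the function $F$ of Lemma B.2 to the corresponding coordinates. Its mean at the left side above is at least $c\log m-C$.

On the other hand, $m(\widehat Z_k-\mu_k)/a_k$ is a centred Gaussian plus $mD_k/k\le2t$. Since $F$ is odd, its mean at this vector is at most $2t$. Dominance gives $2t\ge c\log m-C$, and the theorem follows. ∎

### B.2 Proof of Theorem 4.2

We need three lemmas. The first transfers a margin from one group of Gaussians to another.

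**Lemma B.3 (Transfer of a margin).** *Let $0<\eta\le1/4$ and $L\ge1$. Let $x_1,\dots,x_N\sim\mathcal N(0,v)$ and $y_1,\dots,y_{N'}\sim\mathcal N(0,v')$ be independent, with $v/N\le Lv'/N'$. Suppose non-negative vectors satisfy $\mathbf d_l\le L\mathbf e/N$ and $\mathbf e\le LN'\mathbf d_j'$ for all $l,j$. Put*
$$R=\Big(\frac1N\sum_lx_l^2\Big)^{1/2},\qquad\mathbf V=\sum_l(x_l-\eta H(x_l))\mathbf d_l,\qquad\eta'=\frac\eta{108L^7}.$$
*Then*
$$\mathbf V+\sum_j(y_j-2\eta H(y_j))\mathbf d_j'\preceq\mathbf V+\sum_j(y_j-\eta H(y_j)+v)\mathbf d_j'-\eta'H(R)\mathbf e.$$

*Proof.* Interpolate linearly from the left side to the right side, with parameter $\theta\in[0,1]$. Let $F$ be the value at the interpolant of a smooth, bounded, non-decreasing $f$ with bounded derivatives. Put $f_j=\nabla f\cdot\mathbf d_j'$ and $f_e=\nabla f\cdot\mathbf e$. Then
$$\frac d{d\theta}\mathbb EF=\sum_j\mathbb E[f_j(\eta H(y_j)+v)]-\eta'\,\mathbb E[f_eH(R)]. \tag{B.2}$$
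Also $F_j:=\partial F/\partial y_j$ lies between $f_j/2$ and $3f_j/2$.

As a function of $x$, the quantity $M=H(R)$ satisfies
$$x\cdot\nabla M=RH'(R),\quad\Delta M\le1,\quad\|\nabla M\|_1\le H'(R),\quad\|\nabla M\|_2^2\le H'(R)/N.$$
Therefore
$$v|\nabla_xF\cdot\nabla M|\le\frac{3Lv}Nf_eH'(R)\le6L^3v'F_jH'(R).$$
Gaussian integration by parts, first in $y_j$ and then in $x$, gives
$$v'\,\mathbb E[F_j(x\cdot\nabla M-v\Delta M)]=v\,\mathbb E[y_j\nabla_xF\cdot\nabla M].$$
Hence $\mathbb E[F_jH'(R)(R-6L^3|y_j|)]\le v\,\mathbb EF_j$. By convexity and (A.1),
$$H'(R)(R-6L^3|y_j|)\ge H(R)-36L^6H(y_j).$$
Thus $\mathbb E[f_jH(R)]\le3\,\mathbb E[f_j(v+36L^6H(y_j))]$. Since $f_e\le L\sum_jf_j$, the derivative (B.2) is non-negative. ∎

The second lemma uses a margin to remove an unbounded error. The error may depend arbitrarily on the Gaussian vector to which it is added.

**Lemma B.4 (Absorption of an error).** *Given $\eta\in(0,1/2]$ and $L\ge1$, there are $\varepsilon>0$ and $C_0$ with the following property. Let $x\sim\mathcal N(0,v)$, $0<v\le1$, be independent of $(\mathbf Y,M)$, and let $\mathbf d\ge0$. Suppose $\mathbf Y$ is centred Gaussian with $\operatorname{Var}Y(k)\le\varepsilon v\,d(k)^2$ for all $k$. Suppose also that $M\ge0$ and*
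$$\mathbb E\exp\Big(\frac M{Lv}+\frac{M^2}{\varepsilon v}\Big)\le2.$$
*Then $\mathbf Y+(M+x-\eta H(x))\mathbf d\preceq\mathbf Y+(x+C_0v)\mathbf d$.*

*Proof.* Discard the coordinates where $\mathbf d$ vanishes. For an upper set $\mathbb U$ which is neither empty nor the whole space, let $f(\mathbf y)=\inf\{t:\mathbf y+t\mathbf d\in\mathbb U\}$. This function is 1-Lipschitz for the norm $\max_k|y(k)|/d(k)$. By Gaussian concentration, $W=\mathbb Ef(\mathbf Y)-f(\mathbf Y)$ satisfies $\mathbb Ee^{W^2/(4\varepsilon v)}\le\sqrt2$. It suffices to show that, for each $t$,
$$P(\theta)=\Pr\big(W+x+\theta(M-\eta H(x)-C_0v)>t\big)$$
is non-increasing on $[0,1]$.

Let $\gamma$ be the inverse of $x\mapsto x-\theta\eta H(x)$, so that $\gamma(0)=0$ and $2/3\le\gamma'\le2$. Put $V=W+\theta M$ and $s=t+\theta C_0v$. Then $P(\theta)=\mathbb EQ(\gamma(s-V)/\sqrt v)$, and
$$P'(\theta)=\mathbb E\big[\pi\cdot\big(M-\eta H(\gamma(s-V))-C_0v\big)\big],\qquad\pi=\frac{\gamma'(s-V)}{\sqrt v}\,\phi\Big(\frac{\gamma(s-V)}{\sqrt v}\Big).$$

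Let $\nu$ be the probability measure with density $\pi/\mathbb E\pi$. Let $\Lambda$ be one plus its relative entropy, which is finite because $\pi$ is bounded. The entropy inequality says that $\mathbb E_\nu U\le\Lambda$ whenever $\mathbb Ee^U\le2$. By Cauchy–Schwarz, $\mathbb Ee^{V^2/(16\varepsilon v)}\le2$. Hence
$$\mathbb EV^2,\ \mathbb E_\nu V^2\le16\varepsilon v\Lambda,\qquad\mathbb E_\nu M^2\le\varepsilon v\Lambda,\qquad\mathbb E_\nu M\le Lv\Lambda. \tag{B.3}$$

Jensen's inequality gives $\Lambda-1\le\mathbb E_\nu\log\pi-\mathbb E\log\pi$. Moreover, $|\gamma(s-V)^2-\gamma(s)^2|\le8|s||V|+4V^2$. With (B.3), these yield
$$\Lambda\le3+32|s|\sqrt{\varepsilon\Lambda/v}+64\varepsilon\Lambda.$$
For $\varepsilon\le1/128$, it follows that $\Lambda\le C(1+\varepsilon s^2/v)$. Substituting into (B.3),
$$\mathbb E_\nu M\le CL(v+\varepsilon s^2),\qquad\mathbb E_\nu M+\mathbb E_\nu|V|\le C\sqrt\varepsilon(\sqrt v+|s|).$$
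Using the first bound for $|s|\le1$ and the second otherwise, we obtain
$$\mathbb E_\nu M\le CL\big(v+\sqrt\varepsilon H(s)\big).$$

If $|s|\ge\sqrt v$ and $\varepsilon$ is small, then $\mathbb E_\nu|V|\le|s|/2$. Jensen's inequality then gives $\mathbb E_\nu H(\gamma(s-V))\ge H(s/3)\ge H(s)/9$. If $|s|<\sqrt v$, then $H(s)\le v$. In both cases,
$$\mathbb E_\nu H(\gamma(s-V))\ge H(s)/9-v.$$
So $P'(\theta)\le0$ once $\varepsilon$ is small enough and $C_0$ is large enough. ∎

**Lemma B.5 (Coupling one block).** *Let $\ell\ge2$, $u=\sum_{j\le\ell}E_j/(\ell-1)$ and $\tilde E_j=E_j/u$.*

(a) *The variable $u$ is independent of $\tilde E$, and $\psi(u)\preceq\mathcal N(0,1/(\ell-1))$.*

(b) *Let $\tilde G$ have the law of $\ell$ i.i.d. standard Gaussians minus their average. There is a coupling of $\tilde E$ and $\tilde G$ for which*
$$A=\max_k\Big|\sum_{j\ge k}(1-\tilde E_j)\Big|,\qquad T=\max_k\Big|\sum_{j\ge k}(1-\tilde E_j-\tilde G_j)\Big|$$
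*satisfy $1\le A\le\ell$ and, for all $t\ge0$,*
$$\Pr\big(T+A^2/\ell>C\log\ell+t\big)\le Ce^{-(t+t^2/\ell)/C}.$$

*Proof.* (a) Independence is the usual gamma–Dirichlet factorisation. For the dominance we use the likelihood ratio argument of [5, 7]. The density of $\psi(u)$ is proportional to $e^{-(\ell-1)\psi^2/2}|du/d\psi|$. The quantity
$$\Big(\frac{du}{d\psi}\Big)^2=2\int_0^1(1-t)\Big(\frac u{1-t+tu}\Big)^2dt$$
increases in $u$, and so decreases in $\psi$.

(b) By [8], the $E_j$ can be coupled with i.i.d. standard Gaussians $G_j$ so that $T_0=\max_k|\sum_{j\ge k}(1-E_j-G_j)|$ satisfies $\Pr(T_0>C\log\ell+t)\le Ce^{-t/C}$ for all $t\ge0$. Let $\tilde G$ be $G$ minus its average, and put $S=\sum_j(1-E_j)$.

Since $\sum_j\tilde E_j=\ell-1$, we have $1\le A\le\ell$. The identities $1-E_j-S/\ell=u(1-1/\ell-\tilde E_j)$ and $1-u=(S-1)/(\ell-1)$ give
$$T\le2T_0+4|S|A/\ell+5\le2T_0+4A^2/\ell+4\min\{S^2/\ell,|S|\}+5.$$
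The minimum has an exponential tail, uniformly in $\ell$, by Bernstein's inequality. So does $A^2/\ell$, by the Dvoretzky–Kiefer–Wolfowitz inequality, because the partial sums of $\tilde E_j/(\ell-1)$ are uniform order statistics. This proves the bound for $t\le4\ell$.

For $t>4\ell$, use $T+A^2/\ell\le2\ell+\max_k|\sum_{j\ge k}\tilde G_j|$ and the Gaussian tail of the maximum of a Brownian bridge. ∎

We now prove the theorem.

**Step 1: Blocks.** Constants may now depend on $p$. They do not depend on a large integer $N_0$, to be chosen in terms of $p$, unless written $C_N$.

Set $k_p=8N_0^2$ and suppose $pn\ge k_p$. Choose $I$ with $N_0\le pn/2^I<2N_0$. Put $N=\lceil pn/2^I\rceil$ and $k_i=N2^i$, and in this proof let $m=k_I$. For $N_0$ large, $p\le m/n\le(p+p_c)/2$. Let $i_0$ be least with $2^{i_0}\ge N$, so that $i_0<I$ and $k_{i_0}\le k_p$. All vectors are indexed by $k_{i_0}\le k\le m$.

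For $i_0\le i<I$, *level $i$* is the set of integers in $[k_i,k_{i+1})$, divided into $N$ consecutive blocks of length $\ell=2^i$. Level $I$ consists of one formal block $*$, which represents $Z_{m:n}$. Let $\mathbf 1_i$ be the indicator vector of $\{k<k_{i+1}\}$, so that $\mathbf 1_I=\mathbf 1$.

Apply Lemma B.5(a) to the exponentials of (2.2) in each block $B\ne*$. Quantile coupling gives $x_B\sim\mathcal N(0,1/(\ell-1))$ with $\psi(u_B)\le x_B$. Similarly, (3.1) gives $x_*\sim\mathcal N(0,1/m-1/n)$ with $b_{m/n}s_{m/n}(Z_{m:n})\le x_*$. The $x_B$ are independent of each other and of all the $\tilde E_j$. Define
$$d_B(k)=\sum_{j\in B,\,j\ge k}\frac{\tilde E_j}j,\qquad\mathbf d_*=\mathbf 1,\qquad\tau_k=\sum_{B\ne*}d_B(k).$$

Start a path at $Z_{m:n}$. For $j=m-1,m-2,\dots$, run it for time $\tilde E_j/j$ with $u(t)=u_B$, where $B$ contains $j$. By (2.2), it reaches $Z_{k:n}$ at time $\tau_k$. Let $\mu(t)=\Phi^{-1}(me^{-t}/n)$ and $a(t)=r(\mu(t))$. Apply Lemma A.1, and Lemma A.2 with $q=p_c$. For some $\eta\in(0,1/4]$ depending only on $p$, we get
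$$Z_{k:n}\le\mu(\tau_k)+a(\tau_k)\sum_B\big(x_B-2\eta H(x_B)\big)d_B(k). \tag{B.4}$$

**Step 2: Spreading the margin.** Let $R_i$ be the root mean square of the $x_B$ in level $i$, and condition on $\tilde E$. For $B$ in level $i<I$, we have $\mathbf d_B\le\mathbf 1_i/N$. For $B$ in level $i+1<I$, we have $\mathbf d_B\ge\mathbf 1_i/(4N)$.

First replace $2\eta$ by $\eta$ in level $i_0$. Then apply Lemma B.3 for $i=i_0,\dots,I-1$ in that order, with $L=8$ and $\mathbf e=\mathbf 1_i$. Level $i$ plays the role of $x$, and level $i+1$ that of $y$. At each application, all the remaining terms are independent of these two levels.

The shifts added at coordinate $k$ total at most $CN/k$. Discard the remaining terms $-\eta H(x_B)\mathbf d_B$ for $B\ne*$. We obtain
$$(Z_{k:n})_k\preceq\big(\mu(\tau_k)+a(\tau_k)W(k)\big)_k, \tag{B.5}$$
where
$$W(k)=\sum_Bx_Bd_B(k)-\eta'\sum_{i=i_0}^IH(R_i)\mathbf 1_i(k)+\frac{CN}k.$$
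Here $\eta'>0$ does not depend on $N$.

**Step 3: The Gaussian vector.** In each block, attach $\tilde G$ to $\tilde E$ with the joint law from Lemma B.5(b). Do this independently across blocks and independently of all the $x_B$. Then the variables $\tilde G_j+\sqrt{1-1/\ell}\,x_B$, for $j\in B$, are i.i.d. standard Gaussians.

Put $\omega_j=(j(j+1))^{-1/2}$ and $\hat{\mathbf d}_*=\mathbf 1$, and define
$$\hat d_B(k)=\sqrt{1-1/\ell}\sum_{j\in B,\,j\ge k}\omega_j,\qquad Y_i(k)=\sum_{j\in\text{level }i,\ j\ge k}\omega_j\tilde G_j.$$
Comparing covariances with (2.1) shows that
$$\sum_Bx_B\hat{\mathbf d}_B+\sum_{i<I}\mathbf Y_i\quad\text{has the law of}\quad\big((Z_k^\circ-\mu_k)/a_k\big)_k. \tag{B.6}$$

In level $i$, we have $\omega_j\le1/k_i$, and $\omega_j$ varies by at most $C/(Nk_i)$ over a block. Since $\tilde G$ sums to zero on each block,
$$\operatorname{Var}Y_i(k)\le\frac{C\,\mathbf 1_i(k)}{Nk_i}. \tag{B.7}$$

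Let $A_i$ and $T_i$ be $N$ plus the largest values of $A$ and $T$, respectively, among the blocks of level $i$. Put $\epsilon_i=A_i/k_i\le2/N$. For level $I$, set $\epsilon_I$, $T_I$ and $\mathbf Y_I$ to zero.

Suppose a sequence on a block has tail sums bounded by $A$ and total bounded by $1$, in absolute value. Summation by parts bounds its $\omega$-weighted tail sums by $CA/k_i$, and its weighted total by $C(1+A/N)/k_i$. Apply this to $1-\tilde E_j$, and to $1-\tilde E_j-\tilde G_j$ with $T$ in place of $A$. In sums of $1$ or $\tilde E_j$ over a block, replacing $\omega_j$ by $1/j$ or $\log(1+1/j)$ costs at most $C/k_i$. So does dropping the factor $\sqrt{1-1/\ell}$.

It follows that $|d_B(k)-\hat d_B(k)|$ is at most $C\epsilon_i$ if $k\in B$, and at most $C\epsilon_i/N$ otherwise. Since $|x_B|\le\sqrt NR_i$,
$$\sum_{B\in\text{level }i}|x_B|\,|d_B(k)-\hat d_B(k)|\le C\sqrt N\epsilon_iR_i\,\mathbf 1_i(k). \tag{B.8}$$
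Likewise, $\delta_k=\log(m/k)-\tau_k$ satisfies
$$|\delta_k|\le C{\sum_i}'\epsilon_i,\qquad\delta_k\le{\sum_i}'\big(Y_i(k)+CT_i/k_i\big). \tag{B.9}$$
The primed sums run over the levels with $\mathbf 1_i(k)=1$. Let $J$ be the number of these levels, so that $J\asymp1+\log(m/k)$.

**Step 4: Removing the random time.** For $z\le0$, we have $r'(z)\le\min\{1,z^{-2}\}$. Hence
$$|(\log a)'(t)|=r'(\mu(t))\le C/(1+t).$$
By (B.9), $|\delta_k|\le CJ/N$. So for $N_0$ large and $t$ between $\tau_k$ and $\log(m/k)$,
$$|a(t)/a_k-1|\le C|\delta_k|/J.$$
Also $\mu'(t)=-a(t)$ and $|W(k)|\le C\sum_i'R_i+CN/k$. Therefore
$$\frac{\mu(\tau_k)+a(\tau_k)W(k)-\mu_k}{a_k}\le\delta_k+W(k)+\frac{C\delta_k^2}J+\frac{C|\delta_k|}J{\sum_i}'R_i+\frac{CN}k.$$

The coefficients of $R_i$ here and in (B.8) are at most $C/\sqrt N$. For $N_0$ large, we may apply the second inequality of (A.1) to each of them, with $\eta'/4$ in place of $\eta$. By Cauchy–Schwarz, $\delta_k^2/J\le C\sum_i'\epsilon_i^2$. Combining these estimates with (B.5) and (B.9) gives
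$$\Big(\frac{Z_{k:n}-\mu_k}{a_k}\Big)_k\preceq\sum_Bx_B\hat{\mathbf d}_B+\sum_{i<I}(\mathbf Y_i+M_i\mathbf 1_i)-\frac{\eta'}2\sum_iH(R_i)\mathbf 1_i+\Big(\frac{CN}k\Big)_k, \tag{B.10}$$
where
$$M_i=C\Big(\frac{T_i}{k_i}+N\epsilon_i^2\Big)=\frac C{k_i}\Big(T_i+\frac{A_i^2}{2^i}\Big).$$

Let $M_i'$ be the positive part of $M_i-C(N+\log k_i)/k_i$, with $C$ large. Lemma B.5(b) and a union bound over the $N$ blocks give
$$\mathbb E\exp\Big(\frac{k_iM_i'+Nk_i(M_i')^2}C\Big)\le2. \tag{B.11}$$
Replacing every $M_i$ by $M_i'$ in (B.10) costs at most $C_N(\log k)/k$ at coordinate $k$.

**Step 5: Absorbing the errors.** For each $i<I$, let $x$ be the average of the $x_B$ in level $i+1$, and let $\mathbf d$ be the sum of the $\hat{\mathbf d}_B$ in that level. Then
$$\operatorname{Var}(x)\asymp1/k_i,\qquad c\mathbf 1_i\le\mathbf d\le\mathbf 1_{i+1},\qquad H(x)\le H(R_{i+1}).$$
Level $i+1$ contributes $x\mathbf d+\sum_B(x_B-x)\hat{\mathbf d}_B$ to the first sum in (B.10), and these two terms are independent.

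The random part of (B.10) is therefore bounded above by a sum of independent vectors. These are the centred parts just described, the contribution of level $i_0$ to the first sum, and, for each $i<I$,
$$\mathbf Y_i+\Big(CM_i'+x-\frac{\eta'}2H(x)\Big)\mathbf d.$$

By (B.7) and (B.11), this last vector meets the hypotheses of Lemma B.4 with $L=C$ and any $\varepsilon\ge C/N$. Neither $L$ nor $\eta'$ depends on $N$, so we can now fix $N_0$ large enough for the lemma to apply. The vector is then dominated by $\mathbf Y_i+(x+C/k_i)\mathbf d$. Summing over $i$ and using (B.6), we conclude that
$$\Big(\frac{Z_{k:n}-\mu_k}{a_k}\Big)_k\preceq\Big(\frac{Z_k^\circ-\mu_k}{a_k}+\frac{C_N\log k}k\Big)_k.$$
Since $N\le2N_0$ and $N_0$ depends only on $p$, this is (4.1).

For the final assertion, set $\widehat Z_k=\widehat Z_{k_p}$ when $k<k_p$. This preserves dominance, because $Z_{k:n}\le Z_{k_p:n}$. Since $\phi$ increases on $(-\infty,0]$, these coordinates have offsets at most $k_p+D_{k_p}$. If instead $pn<k_p$, then $n$ is bounded in terms of $p$, and Proposition 3.1 suffices. ∎
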